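\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[square]{natbib}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{\bf #1.}}
\newcommand{\netinf}{\textsc{NetInf}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{Inferring Near-Optimal Diffusion Networks:\\ A Proof by Trading Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The times at which a contagion reaches different nodes carry information about
the hidden network on which it travels. The \netinf algorithm of
Gomez-Rodriguez, Leskovec and Krause builds a network from such times, one edge
at a time. Their main theorem states that its log-likelihood objective is
submodular, so that the result is within a factor $1-1/\mathrm{e}$ of optimal.

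We prove the theorem in one step, by letting propagation trees trade parents.
The proof neither determines the most likely tree nor computes a marginal gain.
The same step gives monotonicity, the online bound and the recurrence behind
the factor $1-1/\mathrm{e}$, with no appeal to the theory of submodular
functions. It also extends to the likelihood summed over all trees.
\end{abstract}

\noindent{\bf Keywords:} Diffusion networks, cascades, submodularity, exchange
arguments

\section{Introduction}
\label{sec:intro}

When a news story or a disease spreads, the record usually shows who was reached
and when. It seldom shows who passed the contagion to whom. \citet{netinf}
recover the missing network by scoring each candidate $G$ with a log-likelihood
$F_C(G)$, in which every observed cascade is explained by its most likely
propagation tree. Finding the best network with $k$ edges is NP-hard. Their
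main theorem (Theorem~3 there) says that $F_C$ is submodular, and this is why
their greedy algorithm, \netinf, is near-optimal.

Their proof is short, and has two stages. It first solves the inner optimization
problem, by characterizing the maximum weight spanning trees of an acyclic graph
(their Proposition~1). It then uses the solution to calculate and compare
marginal gains. Monotonicity is argued separately. The approximation factor and
the online bound are imported from \citet{nwf} and \citet{celf}.

\xhdr{Our approach to the submodularity of the likelihood}
We leave the inner problem unsolved. To see that
\[
  F_C(A\cup B)+F_C(A\cap B)\le F_C(A)+F_C(B),
\]
give $A$ the best tree of $A\cup B$, and give $B$ the best tree of $A\cap B$.
Wherever the first tree enters a node by an edge of $B\setminus A$, let the two
trees trade their parents of that node. Both remain trees, because parents are
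infected before their children. Every network edge in use now sits with a
network that contains it, so the product of the two likelihoods has not
decreased.

That is the whole argument. It is no harder with $m$ trees than with two, and we
present it in this form because the later steps then come with it: $m=1$ is
monotonicity, $m=2$ is submodularity, and $m=k$ gives the guarantees for
\netinf.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:proof}
contains the proofs. Section~\ref{sec:related} compares them with earlier
arguments, and Section~\ref{sec:conclusions} concludes.

\section{Diffusion network inference problem}
\label{sec:problem}

We use the model of \citet{netinf}, keeping only the features that matter for
the proof.

\subsection{Cascade transmission model}

A \emph{network} on a finite node set $V$ is a set $G\subseteq V\times V$ of
directed edges. A \emph{cascade} $c$ assigns to each node $v$ a hit time $t_v$,
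with $t_v=\infty$ if $v$ is never infected.

\xhdr{Propagation trees}
The first infected node is the \emph{root}. A \emph{propagation tree} of $c$
chooses, for each other infected node $v$, one edge $(u,v)$ with $t_u<t_v$. We
call $u$ the \emph{parent} of $v$. Any choice of parents is allowed: following
parents decreases the time, and so always leads to the root. These are therefore
exactly the directed spanning trees of the infected nodes that respect time. If
several nodes tie for the first infection, all of them are roots, and we keep
the word ``tree'' for the resulting forest. We write $\mathcal{T}_c$ for the set
of propagation trees.

\xhdr{Likelihood of a tree}
A tree may use edges outside the network. These \emph{$\varepsilon$-edges}
represent external influence, and are less likely to transmit. Thus each edge $e$
has a \emph{low} and a \emph{high} weight, $0\le p_c^-(e)\le p_c^+(e)$, and
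\begin{equation}
  P(c\mid T,G)=\prod_{e\in T\cap G}p_c^+(e)\prod_{e\in T\setminus G}p_c^-(e).
  \label{eq:tree}
\end{equation}
In \netinf, $p_c^+(u,v)=\beta P_c(u,v)$ and $p_c^-(u,v)=\varepsilon P_c(u,v)$,
where $0<\varepsilon<\beta$ and $P_c$ is an arbitrary transmission model.%
\footnote{Equation~(11) of \citet{netinf} has a further factor $1-\varepsilon$
for each edge that fails to transmit. The number of such edges depends on
neither $T$ nor $G$, so these factors cancel in~\eqref{eq:objective}. The
variant in which network edges have arbitrary log-weights $w_c(e)\ge0$ and
$\varepsilon$-edges have log-weight $0$ is the case $p_c^+=\exp w_c$,
$p_c^-=1$.}

\subsection{Problem statement}

For a finite collection $C$ of cascades, let
\begin{equation}
  L_c(G)=\max_{T\in\mathcal{T}_c}P(c\mid T,G),
  \qquad
  F_C(G)=\sum_{c\in C}\log\frac{L_c(G)}{L_c(\emptyset)}.
  \label{eq:objective}
\end{equation}
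The definition presupposes $L_c(\emptyset)>0$. Every $L_c(G)$ is then positive,
and $F_C(\emptyset)=0$.

\begin{problem}\label{prob:main}
Given $C$, the weights and an integer $1\le k\le|V|^2$, find a network that
attains $\OPT=\max_{|G|\le k}F_C(G)$.
\end{problem}

The following result explains why one settles for an approximation. We do not
use it later. The reduction is that of \citet{netinf}, specialized to vertex
cover.

\begin{theorem}[\citealp{netinf}]
Problem~\ref{prob:main} is NP-hard.
\end{theorem}

\begin{proof}
Given an undirected graph $(U,E)$, add a node $r$. For each $\{u,v\}\in E$ create
a cascade with $t_u=t_v=0$, $t_r=1$ and no other infections. Use the \netinf
weights, with $P_c$ any fixed positive function of the time difference. The two
trees of this cascade are $\{(u,r)\}$ and $\{(v,r)\}$. The cascade contributes
$\log(\beta/\varepsilon)$ to $F_C(G)$ if $G$ contains either edge, and $0$
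otherwise. So $\OPT=|E|\log(\beta/\varepsilon)$ exactly when $(U,E)$ has a vertex
cover of size at most $k$, which is NP-complete to decide \citep{karp}.
\end{proof}

\section{Trading parents and the \netinf algorithm}
\label{sec:proof}

\subsection{Submodularity of $F_C$}

Write $G+e$ for $G\cup\{e\}$. A set function $F$ is \emph{monotone} if
$F(A)\le F(B)$ whenever $A\subseteq B$. It is \emph{submodular} if
$F(B+e)-F(B)\le F(A+e)-F(A)$ whenever $A\subseteq B$ and $e\notin B$.

\begin{theorem}\label{thm:main}
The function $F_C$ is monotone and submodular. Indeed, for all $m\ge1$ and all
networks with $G\subseteq G_1\cap\dots\cap G_m$ and
$H\subseteq G_1\cup\dots\cup G_m$,
\begin{equation}
  F_C(H)+(m-1)F_C(G)\le F_C(G_1)+\dots+F_C(G_m).
  \label{eq:main}
\end{equation}
\end{theorem}

Monotonicity is the case $m=1$. Submodularity is the case
$(G,H,G_1,G_2)=(A,\,B+e,\,B,\,A+e)$.

\begin{proof}
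Fix a cascade $c$. Give $G_1$ a most likely tree $T$ for $H$, and give each of
$G_2,\dots,G_m$ a most likely tree for $G$. For each edge $(u,v)$ of $T$ that
lies in $H\setminus G_1$, pick one $G_i$ that contains it, and let the trees of
$G_1$ and $G_i$ trade their parents of $v$.

The resulting trees $T_1,\dots,T_m$ together have the same edges as before,
counted with multiplicity. An edge that had its high weight keeps it: if it came
from $T$, it now sits with a network that contains it, and otherwise it lies in
$G$ and hence in every $G_i$. Therefore
\[
  L_c(H)\,L_c(G)^{m-1}\ \le\ \prod_{i=1}^m P(c\mid T_i,G_i)\ \le\
  \prod_{i=1}^m L_c(G_i).
\]
Divide by $L_c(\emptyset)^m$, take logarithms and sum over $c$.
\end{proof}

\xhdr{The role of time}
The time order is used only to know that a trade leaves trees, and it cannot be
dropped. Take a root $r$ and two nodes $a,b$ that may infect each other. Let
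$(r,b)$ have low weight $1/2$, let $(r,a)$, $(a,b)$ and $(b,a)$ have low weight
$1$, and let the high weights be twice the low ones. The best spanning tree has
weight $1$ for each of the networks $\emptyset$, $\{(r,b)\}$ and $\{(b,a)\}$. It
has weight $2$ for $\{(r,b),(b,a)\}$, so submodularity fails.

\subsection{Guarantees on the inferred network}

\netinf starts from $\hat G_0=\emptyset$. It obtains $\hat G_{j+1}$ from
$\hat G_j$ by adding an edge that makes $F_C$ as large as possible, and it
returns $\hat G_k$. Both of its known guarantees follow from the case $m=k$
of~\eqref{eq:main}.

\begin{theorem}\label{thm:greedy}
\emph{(a)} $F_C(\hat G_k)\ge\bigl(1-(1-1/k)^k\bigr)\OPT\ge(1-1/\mathrm{e})\OPT$.

\noindent\emph{(b)} For every network $G$, the gap $\OPT-F_C(G)$ is at most the
sum of the $k$ largest gains $F_C(G+e)-F_C(G)$ over $e\in V\times V$.
\end{theorem}

\begin{proof}
By monotonicity, some optimal network $H=\{e_1,\dots,e_k\}$ has exactly $k$
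edges. With $G_i=G+e_i$, inequality~\eqref{eq:main} reads
\[
  \OPT+(k-1)F_C(G)\le\sum_{i=1}^k F_C(G+e_i).
\]
Subtracting $kF_C(G)$ gives (b). For $G=\hat G_j$, each term on the right is at
most $F_C(\hat G_{j+1})$, so
\[
  \OPT-F_C(\hat G_{j+1})\le(1-1/k)\bigl(\OPT-F_C(\hat G_j)\bigr).
\]
Applying this $k$ times, starting from $F_C(\hat G_0)=0$, gives (a).
\end{proof}

To run the algorithm, one still evaluates $L_c$ by giving each node its heaviest
incoming edge from an earlier node. The analysis above makes no use of this rule.

\subsection{Considering all propagation trees}

\citet{netinf} left open the optimization of the likelihood summed over all
trees,
\[
  Z_c(G)=\sum_{T\in\mathcal{T}_c}P(c\mid T,G).
\]
\citet{multitree} proved submodularity for this objective by a separate
argument, which uses the matrix tree theorem, a triangular determinant and the
concavity of the logarithm. Their model is a case of~\eqref{eq:tree}: the root is
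an added external source whose edges have $p_c^-=p_c^+=\varepsilon$, and all
other edges have $p_c^-=0$. Trading parents proves their theorem too, because
the trades can be made reversible.

\begin{theorem}
Theorems~\ref{thm:main} and~\ref{thm:greedy} remain true when $Z_c$ replaces
$L_c$ in the definition of $F_C$.
\end{theorem}

\begin{proof}
A \emph{marked tree for $G$} is a tree $T\in\mathcal{T}_c$ in which some of the
edges of $T\cap G$ are marked. Its weight is the product of $p_c^+-p_c^-$ over
the marked edges and of $p_c^-$ over the others. Expanding
$p_c^+=p_c^-+(p_c^+-p_c^-)$ in~\eqref{eq:tree} shows that $Z_c(G)$ is the total
weight of the marked trees for $G$.

Take one marked tree for $H$, followed by $m-1$ marked trees for $G$. For each
marked edge $(u,v)\notin G_1$ of the first tree, let $i$ be least with
$(u,v)\in G_i$, and let trees $1$ and $i$ trade their edges into $v$, marks
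included. We obtain marked trees for $G_1,\dots,G_m$ with the same product of
weights. This map is injective: since $G\subseteq G_1$, the edges received by
tree $i\ge2$ are exactly its marked edges outside $G_1$, so every trade can be
undone. All weights are nonnegative, and summing gives
$Z_c(H)Z_c(G)^{m-1}\le\prod_i Z_c(G_i)$. This yields~\eqref{eq:main}. The proof
of Theorem~\ref{thm:greedy} used only~\eqref{eq:main} and $F_C(\emptyset)=0$.
\end{proof}

\section{Further related work}
\label{sec:related}

The closest works are \citet{netinf} and \citet{multitree}, to whom the models
and the submodularity theorems are due. Both first derive a formula for the
objective as a sum over nodes, and then study its increments. For \netinf, the
formula can also be read as a facility location function \citep{cfn}. That route
still needs the formula, followed by the submodularity of a maximum. A
telescoping sum then leads from submodularity to the greedy recurrence.
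\citet{alexanderian} gives a recent account of these last two steps. The proof
of Theorem~\ref{thm:main} takes the place of all three. What it shares with the
original proof is the observation, made by \citet{netinf}, that the time order
lets nodes choose their parents independently.

For a general set function, inequality~\eqref{eq:main} is equivalent to
monotonicity together with submodularity, so our contribution is the direct
proof. Its case $G_i=G+e_i$ and the recurrence in Theorem~\ref{thm:greedy}(a) are
from \citet{nwf}. Part (b) is the online bound of \citet{celf}.

Exchange arguments are themselves classical. The trees of a cascade are the bases
of a partition matroid, and a trade is the easiest instance of base exchange
\citep{brualdi,greene}. Recombining two optimal solutions is a familiar way to
show that resources are substitutes in assignment and flow problems, a subject
that goes back to \citet{shapley} and \citet{gale}. Injections that move edges
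between two subgraphs are used to prove counting inequalities, as in
\citet{krattenthaler}. We use no theorem from these works, and we know of no
earlier proof of this kind for the two cascade likelihoods.

\section{Conclusions}
\label{sec:conclusions}

We have derived the submodularity theorem behind \netinf, and both guarantees on
its output, from a single exchange between propagation trees. Two properties of
the model suffice: trees may trade the parent of any node, and an edge weighs at
least as much inside the network as outside it. The weights may otherwise depend
freely on the edge and the cascade, and the likelihood may be either maximized or
summed over trees.

\end{document}
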